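# A Short Convergence Proof for Dimension-wise Distributionally Robust Optimization via Relative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can often be grouped along several dimensions at once. Dimension-wise DRO (Anonymous, 2026) assigns a robust risk to each dimension and combines these risks with clipped Hedge weights. Two guarantees are stated for it: an $O(\log T/\sqrt T)$ convergence rate and a worst-group generalization bound. We give a three-step proof of the convergence theorem under the hypotheses used in its original proof. The idea is to measure each weight relative to the largest one, since normalization preserves this ratio and clipping cannot decrease it. The argument covers the clipping step, which the original proof omits, needs no upper bound on the Hedge learning rate, and also gives the rate $O((1+\log K)/\sqrt T)$ for $K$ dimensions. The generalization bound is false as stated. We give counterexamples and a short proof of a corrected, weaker bound.

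## 1 Introduction

A model with good average performance may still fail on a subpopulation, such as scans from one type of device or of one organ. Group DRO (Sagawa et al., 2020) addresses this by training against the group of largest loss. With several grouping attributes, however, their intersections may contain too few samples. Dimension-wise DRO, introduced by Anonymous (2026), hereafter *the source paper*, keeps one smoothed risk per attribute. It takes gradient steps on a weighted sum of these risks while Hedge (Freund & Schapire, 1997) adjusts the weights. Its analysis must therefore handle an objective that changes at every step.

Earlier work relevant to this problem falls into two families. *Optimization analyses* extend the descent argument for nonconvex SGD (Ghadimi & Lan, 2013) by controlling the movement of the weights. Zhou et al. (2022) do this for slowly varying multi-objective weights, and Chayti et al. (2026) for entropic updates. The required smoothness of entropy-regularized maxima is also known (Nesterov, 2005; Levy et al., 2020). *Online-learning analyses* study the weights themselves. Geulen et al. (2010) control switching through the ratio of consecutive Hedge weights. Herbster & Warmuth (2001) and Lu & Zhang (2019) obtain tracking guarantees by projecting onto a simplex with a positive floor.

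The source paper's convergence proof, the only one we know for this theorem, belongs to the first family. It passes through six lemmas (B.5–B.10), which include a Lipschitz estimate for the softmax and a Taylor expansion of the normalized Hedge update. It also leaves out the algorithm's clipping step. That step is not a projection: renormalizing pushes a clipped weight back below the floor, so the weights can move even when the Hedge step is zero.

We replace these lemmas with one potential function. **First**, Hoeffding's lemma bounds the effect of the model update. **Second**, a comparison of relative weights bounds the effect of the whole weight update. **Third**, the two bounds telescope. The telescoping scheme and the smoothness constant are standard. The second step adapts the ratio argument of Geulen et al. (2010), using the scale invariance familiar from Hilbert's projective metric (Birkhoff, 1957). What we add is the potential that absorbs clipping at no cost. We obtain two results.

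- We prove the convergence theorem of the source paper (its Theorem 3.2, restated as B.11) with explicit constants, for every clipping level and Hedge learning rate. Like the original proof, ours uses unbiased gradients. We show that this hypothesis cannot be dropped.
- We disprove its generalization theorem (Theorem 3.1, restated as B.16), which therefore has no proof at full strength. We prove a corrected version and show that none of the corrections can simply be deleted.

## 2 Preliminaries

This section fixes the algorithm and assumptions, and recalls the two probabilistic facts we use.

### 2.1 Dimension-wise DRO

Dimension $k\in[K]$ partitions the sample space into $G_k$ groups with conditional distributions $P_g^{(k)}$. For $\theta\in\mathbb R^d$, the group losses are $L_g^{(k)}(\theta)=\mathbb E_{z\sim P_g^{(k)}}\ell(\theta;z)$. Given $\rho_k>0$ and a positive probability vector $\pi_0^{(k)}$, define

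$$
L^{(k)}(\theta)=\rho_k\log\sum_g\pi_{0,g}^{(k)}e^{L_g^{(k)}(\theta)/\rho_k},
\qquad
F(\theta,w)=\sum_k w_kL^{(k)}(\theta), \tag{1}
$$

where $w$ is a probability vector. The numbers

$$
\pi_g=\pi_{0,g}^{(k)}\exp\big((L_g^{(k)}(\theta)-L^{(k)}(\theta))/\rho_k\big) \tag{2}
$$

sum to one, and the chain rule gives $\nabla L^{(k)}=\sum_g\pi_g\nabla L_g^{(k)}$. Formula (1) agrees with the KL-regularized maximum in the source paper, because every probability vector $q$ satisfies

$$
\sum_gq_gL_g^{(k)}-\rho_kD_{\rm KL}(q\|\pi_0^{(k)})=L^{(k)}-\rho_kD_{\rm KL}(q\|\pi).
$$

The algorithm starts from a fixed $\theta_0$ and uniform $w_0$. For $t\ge0$, it sets

$$
\theta_{t+1}=\theta_t-\alpha_t\tilde g_t,\qquad
\bar w_{t+1,k}\propto w_{t,k}e^{\eta_{t+1}s_{t+1,k}},\qquad
w_{t+1,k}\propto\max(\bar w_{t+1,k},\beta). \tag{3}
$$

Here $\propto$ means normalization to sum one, and $\beta\ge0$. The step sizes are $\alpha_t=\alpha/\sqrt{t+1}$ and $\eta_t=\eta_0/t$, with $\alpha,\eta_0>0$. Hedge updates are numbered from one, as in the source paper's Lemma B.8. The *score* $s_{t,k}$ is the loss of dimension $k$ at $\theta_t$, computed exactly or from a batch. We use only that $s_{t,k}\in[0,M]$.

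**Assumption 2.1 (Loss).** For all $\theta$ and $z$, we have $0\le\ell(\theta;z)\le M$ and $\|\nabla\ell(\theta;z)\|\le\mathcal G$. The gradient $\nabla\ell(\cdot\,;z)$ is $L$-Lipschitz.

**Assumption 2.2 (Gradient estimates).** $\mathbb E[\tilde g_t\mid\theta_t,w_t]=\nabla_\theta F(\theta_t,w_t)$ and $\mathbb E\|\tilde g_t\|^2\le\mathcal G^2$.

Assumption 2.1 collects Assumptions B.1–B.3 of the source paper. The group losses inherit all three properties, and $L^{(k)}\in[0,M]$. Assumption 2.2 is not listed in the source paper's theorem, but its proof uses both parts in Lemma B.9.

### 2.2 Hoeffding's Bounds

Both facts below are due to Hoeffding (1963). If $|X|\le c$, then

$$
\log\mathbb Ee^X\le\mathbb EX+c^2/2. \tag{4}
$$

Indeed, $\psi(u)=\log\mathbb Ee^{uX}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EX$. Its second derivative is the variance of $X$ under a reweighted law, so it is at most $c^2$.

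The second fact is used only for generalization. The average of $n$ i.i.d. variables in $[0,M]$ falls below its mean by more than $M\sqrt{\log(1/p)/(2n)}$ with probability at most $p$.

## 3 Method

We introduce the potential in Section 3.1 and state the guarantees in Section 3.2. Complete proofs are in Appendix A.

### 3.1 Relative Weights and the Potential

Call $w_k/\|w\|_\infty$ the *relative weight* of dimension $k$. The weight update in (3) consists of exponential reweighting, normalization and clipping. Only the first of these can decrease a relative weight. This suggests tracking the largest weight together with the objective:

$$
\Phi(\theta,w)=F(\theta,w)+M\log\big(K\|w\|_\infty\big). \tag{5}
$$

The added term lies in $[0,M\log K]$ and vanishes at the uniform initialization. Whenever clipping raises $F$, it lowers this term by at least as much. We therefore never need to estimate how far clipping moves the weights.

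### 3.2 Theoretical Guarantees

**What does the final objective say about the worst group?** Let hats denote losses computed from an i.i.d. sample, and let $n_{\min}^{(k)}$ be the smallest group size in dimension $k$. Bounds involving an empty group are read as infinite. The source paper claims that, with probability at least $1-\delta$ over the training sample,

$$
\max_{k,g}L_g^{(k)}(\theta_T)\le\hat F(\theta_T,w_T)+\frac{\log K}{\eta_0\log T}+M\max_k\sqrt{\frac{\log(2KG_k/\delta)}{2n_{\min}^{(k)}}}. \tag{6}
$$

Section 4 refutes (6). Its proof overlooks four effects:

1. The smoothed risk (1) is at most the largest group loss, whereas its Lemma B.15 uses the reverse inequality.
2. Hedge weights reflect past losses, which may differ from the final ones.
3. Clipping keeps weight on dimensions of low loss.
4. The model $\theta_T$ depends on the sample.

To measure the first three, put

$$
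\tau_T=\sum_{t=1}^T\eta_t\ge\eta_0\log T,\qquad
\bar s=\frac1{\tau_T}\sum_{t=1}^T\eta_ts_t,\qquad
c_k=\sum_{t=1}^T\log\max\Big(1,\frac{\beta}{\bar w_{t,k}}\Big),
$$

and define the smoothing, lag and clipping terms

$$
\kappa=\max_{k,g}\rho_k\log\frac1{\pi_{0,g}^{(k)}},\qquad
\varepsilon_T=\max_k\big|\hat L^{(k)}(\theta_T)-\bar s_k\big|,\qquad
\gamma_T=\frac{\langle w_T,c\rangle}{\tau_T}.
$$

All three can be computed from the run. A standard covering argument handles the fourth effect.

**Theorem 3.1 (Corrected Generalization Bound).** *Let Assumption 2.1 hold and let $T\ge1$. Suppose $\theta_T$ lies almost surely within distance $r$ of a set of $N$ points chosen independently of the sample. With probability at least $1-\delta$,*

$$
\begin{aligned}
\max_{k,g}L_g^{(k)}(\theta_T)\le{}&\hat F(\theta_T,w_T)+\frac{\log K}{\tau_T}+M\max_k\sqrt{\frac{\log(NKG_k/\delta)}{2n_{\min}^{(k)}}}\\
&+2\mathcal Gr+\kappa+2\varepsilon_T+\gamma_T.
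\end{aligned}
$$

For a held-out sample, take $N=1$ and $r=0$. For the training sample, if $\|\tilde g_t\|\le\mathcal G$, then $\|\theta_T-\theta_0\|\le2\alpha\mathcal G\sqrt T$. The usual volume bound then gives $N\le(1+4\alpha\mathcal G\sqrt T/r)^d$ for any $r>0$.

Without clipping, $\gamma_T=0$. If the scores are within $\epsilon$ of the final empirical losses for all $t>T_0$, as in the source paper's Assumption B.4, then $\varepsilon_T\le\epsilon+M\tau_{T_0}/\tau_T$.

**How fast do the iterates approach stationarity?** Here the source paper's conclusion holds and can be strengthened. In expectation, iteration $t$ lowers $\Phi$ by $\alpha_t\|\nabla_\theta F\|^2$, up to an error of at most $B/(t+1)$, where

$$
\Lambda=L+\frac{\mathcal G^2}{\min_k\rho_k},\qquad
B=\frac{\Lambda\alpha^2\mathcal G^2}{2}+\eta_0M^2.
$$

**Theorem 3.2 (Convergence Rate).** *Let Assumptions 2.1 and 2.2 hold, and write $\Delta_F=F(\theta_0,w_0)-\inf F$. For all $\alpha,\eta_0>0$, $\beta\ge0$ and $T\ge1$,*

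$$
\min_{0\le t<T}\mathbb E\|\nabla_\theta F(\theta_t,w_t)\|^2
\le\frac{\min\big\{\Delta_F+B(1+\log T),\ \ 2B+2M(1+\log K)\big\}}{\alpha\sqrt T}.
$$

For $T\ge2$, the first bound is at most $C\log T/\sqrt T$ with $C=3(\Delta_F+B)/\alpha$. The source paper's smoothness constant $L_F=L+2\mathcal G^2/\min_k\rho_k$ is at least $\Lambda$. Thus $C$ can be taken to depend only on $L_F,\mathcal G,M,\alpha,\eta_0$ and $\Delta_F$, as claimed there. In particular, it does not depend on $K$ or $\beta$. The second bound removes the factor $\log T$.

## 4 Counterexamples

### 4.1 Setup

Unless stated otherwise, we use the source paper's values $\rho_k=\beta=0.05$ and $\eta_0=0.1$. We take uniform reference distributions, $\alpha=1$, $\delta=0.05$, and full-batch gradients and scores on $n$ samples. In the *two-bit model*, $z=(z_1,z_2)$ is uniform on $\{0,1\}^2$ and dimension $k$ groups by $z_k$. In this model $\kappa=0.05\log2<0.035$. Every example satisfies Assumption 2.1 and $\eta_0M\le1/2$.

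### 4.2 Main Result

**Proposition 4.1.** *Inequality (6) can fail with probability tending to one as $n\to\infty$, even when the loss does not depend on $\theta$.*

*Proof.* Take the two-bit model with $\ell(\theta;z)=z_1$ and $M=1$. The losses are constant in time, so the source paper's stability assumption B.4 holds. The worst group has loss $1$, whereas

$$
\hat L^{(1)}=0.05\log\frac{1+e^{20}}2<0.966.
$$

First keep only dimension 1, so that $\log K=0$. Once both groups contain 2000 samples, the last term of (6) is below $0.034$. Hence (6) fails for every $T\ge2$.

With both dimensions, $\hat L^{(2)}\to1/2$ in probability, and clipping gives $w_{T,2}\ge\beta/(1+\beta)=1/21$. Thus $\hat F<0.944$ with probability tending to one, and (6) fails for large $n$ and $T$. ∎

### 4.3 Ablation Studies

We now delete each correction from Theorem 3.1 in turn, and then delete unbiasedness from Theorem 3.2. Each resulting statement is false.

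**Without the smoothing term.** The $K=1$ example above has $N=1$ and $r=\varepsilon_T=\gamma_T=0$. It violates the bound without $\kappa$.

**Without the clipping term.** The $K=2$ example has $N=1$, $r=\varepsilon_T=0$ and $\hat F+\kappa<0.98$. For large $n$ and $T$, it violates the bound without $\gamma_T$.

**Without the covering.** Take one dimension with one group, $n=100$, and $z$ uniform on $\{1,\dots,1000\}$. For $\theta\in\mathbb R^{1000}$, let $\ell(\theta;z)=(1-\sin\theta[z])/2$, and start at zero. A coordinate with sample frequency $p>0$ follows $x\mapsto x+\frac12\alpha_tp\cos x$. It increases to $\pi/2$, because $\cos x\le\pi/2-x$ on $[0,\pi/2]$ and $\sum_t\alpha_t=\infty$.

Consequently $\hat F\to0$ and $\varepsilon_T\to0$, while $\kappa=\gamma_T=0$. At least 900 coordinates never move, so the population loss remains at least $0.45$. Setting $N=1$ and $r=0$ would give a bound below $0.14$ for large $T$.

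**Without the lag term.** Take the two-bit model with $\beta=0$, $\ell(\theta;z)=z_1(1+\cos\theta)+z_2$ and small $\theta_0>0$. Consider first the run on population losses. It satisfies $\theta_{t+1}=\theta_t+\alpha_tp_t\sin\theta_t$ with $p_t\in[1/2,1]$, so it increases to $\pi$. Let $T$ be the first time that $\theta_T\ge3$.

While $\theta_t\le0.1$, we have $L^{(1)}-L^{(2)}\ge0.4$. The number of these steps tends to infinity as $\theta_0\to0$, since $\theta_t$ at most doubles per step. The remaining indices $t<T$ satisfy $\sum\eta_t\le\sum\alpha_t\le2\pi/\sin(0.1)$. Hence $w_T\to(1,0)$ and $\tau_T\to\infty$ as $\theta_0\to0$. But $L^{(1)}(\theta_T)<0.52$, while the group $z_2=1$ has loss at least $1$.

Fix $\theta_0$ small enough that $F(\theta_T,w_T)+\kappa+(\log2)/\tau_T<0.6$. For this fixed $T$, the empirical run converges to the population run as $n\to\infty$, by continuity in the four cell frequencies. It stays in $[0,\pi]$, so we may take $r=1/n$ and $N=O(n)$. The bound without $2\varepsilon_T$ then fails for large $n$.

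**Without unbiased gradients.** Let $K=1$, $\rho_1=1$ and $z=(\sigma,v)$. Group $\sigma=1$ has $v=2$, and group $\sigma=-1$ has $v$ uniform on $\{1,3\}$. Set $\ell(\theta;z)=v+\sigma e^{-v}\sin\theta$ and $\theta_0=0$. Let $\tilde g_t$ be the gradient of (1) on a batch with one sample per group.

At zero, this gradient is proportional to $\sum_\sigma e^{v_\sigma}\sigma e^{-v_\sigma}=0$ for every batch. The model never moves, although $\nabla_\theta F=e^{-2}(1-\cosh1)/2\ne0$ there. The bias of mini-batch DRO gradients is well known (Levy et al., 2020). Remark A.1 gives the guarantee that does hold for them.

## 5 Conclusion

Adding the logarithm of the largest weight to the objective gives a short proof that Dimension-wise DRO converges, with clipping included and an improved dependence on $T$. The accompanying generalization claim requires corrections for smoothing, lag, clipping and dependence on the sample. Our lag and clipping terms are evaluated after training, and it would be useful to have sharp bounds on them in advance.

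## A Theoretical Analysis

Section A.1 proves the convergence theorem, and Section A.2 proves the corrected generalization bound. Neither uses a result of the source paper.

### A.1 Convergence Rate

*Proof of Theorem 3.2.*

**Step 1: The model update.** Fix $k$, $\theta$ and $h$, and draw $g$ from the distribution $\pi$ in (2). The variable $X=\langle\nabla L_g^{(k)}(\theta),h\rangle$ has mean $\langle\nabla L^{(k)}(\theta),h\rangle$ and satisfies $|X|\le\mathcal G\|h\|$. Smoothness of the group losses, followed by (4), gives

$$
\begin{aligned}
L^{(k)}(\theta+h)-L^{(k)}(\theta)
&=\rho_k\log\mathbb E_\pi e^{(L_g^{(k)}(\theta+h)-L_g^{(k)}(\theta))/\rho_k}\\
&\le\rho_k\log\mathbb E_\pi e^{X/\rho_k}+\tfrac L2\|h\|^2
\le\langle\nabla L^{(k)}(\theta),h\rangle+\tfrac\Lambda2\|h\|^2.
\end{aligned} \tag{7}
$$

**Step 2: The weight update.** Let $w\to w'$ be one weight update with rate $\eta$. Exponential reweighting multiplies each coordinate by a number in $[1,e^{\eta M}]$, so it multiplies each relative weight by at least $e^{-\eta M}$. Normalization preserves relative weights. Clipping cannot decrease them, since it either leaves the maximum unchanged or makes all coordinates equal. Therefore

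$$
w'\ge\lambda w\ \text{ coordinatewise},\qquad\text{where }\lambda=e^{-\eta M}\frac{\|w'\|_\infty}{\|w\|_\infty}.
$$

The vector $w'-\lambda w$ is nonnegative with total mass $1-\lambda$, so $\lambda\le1$. Since $0\le L^{(k)}\le M$,

$$
F(\theta,w')\le\lambda F(\theta,w)+M(1-\lambda)\le F(\theta,w)-M\log\lambda.
$$

By the definitions of $\lambda$ and $\Phi$, this says

$$
\Phi(\theta,w')\le\Phi(\theta,w)+\eta M^2. \tag{8}
$$

**Step 3: Telescoping.** Write $\Phi_t=\mathbb E\,\Phi(\theta_t,w_t)$. Average (7) with weights $w_t$, taking $\theta=\theta_t$ and $h=-\alpha_t\tilde g_t$. Then apply (8) at $\theta_{t+1}$ and take expectations. Assumption 2.2 yields

$$
\alpha_t\,\mathbb E\|\nabla_\theta F(\theta_t,w_t)\|^2\le\Phi_t-\Phi_{t+1}+\frac B{t+1}.
$$

Sum over $m\le t<T$ and use $\alpha_t\ge\alpha/\sqrt T$:

$$
\frac{\alpha(T-m)}{\sqrt T}\min_{0\le t<T}\mathbb E\|\nabla_\theta F(\theta_t,w_t)\|^2
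\le\Phi_m-\Phi_T+B\sum_{j=m+1}^T\frac1j.
$$

For $m=0$, we have $\Phi_0=F(\theta_0,w_0)$ and $\Phi_T\ge\inf F$, and the sum is at most $1+\log T$. This proves the first bound.

For $m=\lfloor T/2\rfloor$, we have $T-m\ge T/2$ and $\Phi_m-\Phi_T\le M(1+\log K)$, and the sum is at most $1$. This proves the second. ∎

**Remark A.1 (Mini-batches).** Suppose the batches $\mathcal B_t$ are i.i.d. and contain every group. Let $\tilde g_t=\nabla_\theta F_{\mathcal B_t}(\theta_t,w_t)$, where $F_{\mathcal B}$ is (1) computed on the batch. Then $\tilde g_t$ has norm at most $\mathcal G$ and is unbiased for the surrogate $\bar F=\mathbb E_{\mathcal B}F_{\mathcal B}$, as in Levy et al. (2020). Inequality (7) and the range $[0,M]$ are preserved by averaging over batches. The proof above therefore applies unchanged with $\bar F$ in place of $F$.

### A.2 Generalization Bound

*Proof of Theorem 3.1.*

**Step 1: From population losses to empirical losses.** Fix $k$, $g$ and one of the $N$ points. Condition on the sample's group labels in dimension $k$, and apply the second bound of Section 2.2 with $p=\delta/(NKG_k)$. Take a union bound over all choices. Population and empirical group losses are both $\mathcal G$-Lipschitz. Hence, with probability at least $1-\delta$, all $k$ and $g$ satisfy

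$$
L_g^{(k)}(\theta_T)\le\hat L_g^{(k)}(\theta_T)+2\mathcal Gr+M\sqrt{\frac{\log(NKG_k/\delta)}{2n_{\min}^{(k)}}}.
$$

**Step 2: From groups to dimensions.** Keeping one term of the sum in (1) gives $\hat L_g^{(k)}\le\hat L^{(k)}+\kappa$.

**Step 3: From dimensions to the objective.** Unrolling (3) gives

$$
\log w_{T,k}=\tau_T\bar s_k+c_k-A,
$$

where $A$ does not depend on $k$. Since $w_{T,k}\le1$ and $c_k\ge0$, we have $\tau_T\bar s_k\le A$. Average the displayed identity with weights $w_T$. The entropy of $w_T$ is at most $\log K$, so

$$
\tau_T\max_k\bar s_k\le A\le\tau_T\langle w_T,\bar s\rangle+\langle w_T,c\rangle+\log K.
$$

Divide by $\tau_T$ and replace $\bar s$ by the final empirical losses, at a cost of $\varepsilon_T$ on each side:

$$
\max_k\hat L^{(k)}(\theta_T)\le\hat F(\theta_T,w_T)+\frac{\log K}{\tau_T}+\gamma_T+2\varepsilon_T.
$$

Combining the three steps proves the theorem. ∎
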